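\documentclass[a4paper,aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\IS}{I_{\mathrm{S}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}

\title{A Coding Theorem for Discrete Synapses with Noisy Cues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Discrete synapses store little information unless their inputs are sparse, but sparse recoding amplifies noise in the cue. We optimize the capacity of independently updated synapses jointly over all fixed input codes and all learning rules, for stimuli with many independent features. We use the signal-to-noise based information of Barrett and van Rossum, and assume that the fluctuations of different synapses do not cancel. For $n$ synapses with a fixed number of states, the optimal information per synapse is $n^{\kappa-1+o(1)}$, where $\kappa$ is determined by the noise in a single feature. For binary features and a cue with correlation $\rho$, we find $\kappa=(1+\rho^{2})/2$. For homogeneous, order-preserving synapses with $W\le\sqrt n$ states, the optimum is $(W^{2}/n)^{1-\kappa}n^{o(1)}$. If one binary input drives both the plasticity and the response of such synapses, sparse coding improves the exponent only when $\rho>1/3$.
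\end{abstract}
\maketitle

A synapse with a limited range of states cannot keep learning without forgetting \cite{Nadal,Parisi,AmitFusi}. Barrett and van Rossum put the strength and the lifetime of the resulting memories on a single scale, by adding up the Shannon information that a neuron retains about patterns of all ages \cite{BvR}. From approximations and numerical optimization they obtained, for a large number $n$ of synapses with $W$ states, an information per synapse
\begin{equation}
\IS\approx0.075\,\frac{W-1}{\sqrt{pqn}}\,,\label{eq:BvR}
\end{equation}
where $p=1-q$ is the fraction of high inputs. Unbounded synapses, in contrast, store a constant amount each. Equation (\ref{eq:BvR}) points to two remedies. One is to add synaptic states, which has been studied in depth \cite{FusiAbbott,LahiriGanguli,BennaFusi}. The other is sparse coding: for sufficiently small $p$, even binary synapses store a finite amount each \cite{AmitFusi,BvR,Dubreuil}.

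The code is set by upstream circuits, so it can be optimized just as the learning rule can. If stimuli recur exactly, one can simply hash them to very sparse patterns. In practice the cue is a noisy version of the stimulus, and sparse recoding magnifies the difference between the two \cite{Barak,Babadi}. For this and related reasons it has been argued that sparseness cannot by itself solve the capacity problem \cite{Rubin,FusiReview}. However, these arguments concern particular families of codes, as do analyses of sparse distributed memory and of novelty detection in the fly \cite{Kanerva,Chou,Dasgupta}. Conversely, the bounds of Ref.~\cite{LahiriGanguli} cover all learning rules but take the code as given. To our knowledge the joint optimum has not been determined.

Here we determine it, up to a factor $n^{o(1)}$, for independently updated synapses with few states whose fluctuations do not cancel. The capacity is a power of $n$, and the exponent is a hypercontractivity constant of the cue noise. For homogeneous, order-preserving synapses we also find the dependence on $W$. We borrow two ideas from near-neighbor search: hypercontractivity as a limit on sparse filters, and the use of different filters for writing and reading \cite{Andoni,Ahle}. The link to synapses is a bound showing that every finite-state learning rule, however it is built, acts on long time-scales like a sparse filter.

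We consider stimuli $X=(X^{1},\ldots,X^{d})$ with $d$ features. A new, independent stimulus is learned at each time step. A cue for $X$ is a vector $Y$ such that the pairs $(X^{i},Y^{i})$ are independent, with a fixed joint distribution $P$ on a finite set. We assume that $P$ is not the product of its marginals $P_X$ and $P_Y$. Our main example is that of \emph{binary features}, for which $X^{i},Y^{i}=\pm1$ are unbiased and $\E X^{i}Y^{i}=\rho\in(0,1)$.

Synapse $a=1,\ldots,n$ has a state $S_a\in\{1,\ldots,W\}$. When $X$ is presented, it makes a transition according to a Markov matrix $M_a(X)$, using its own source of randomness. (Rows of Markov matrices sum to one.) The dependence of $M_a$ on $X$ is arbitrary, so it includes any fixed preprocessing. We assume that the joint distribution of the states is stationary. In response to a cue, the neuron produces
\begin{equation}
h=\sum_a g_a(S_a,Y)\,.
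\end{equation}
For an ordinary synapse $g_a=x_a(Y)w_a(S_a)$, where the input $x_a$ and the weight $w_a$ are arbitrary real functions. The functions $x_a$, together with the way $M_a$ depends on $X$, make up the code.

Let $h_\ell$ be the output for a cue of the stimulus learned $t$ steps before the most recent one, and $h_u$ the output for a cue of an unlearned stimulus. Following Ref.~\cite{BvR}, we define the signal-to-noise ratio (SNR) and the information by
\begin{equation}
\SNR(t)=\frac{2(\E h_\ell-\E h_u)^{2}}{\Var\,h_\ell+\Var\,h_u}\,,\qquad
I(t)=1-H_2\!\left[\tfrac12\mathrm{erfc}\sqrt{\SNR(t)/8}\right],\qquad
\IS=\frac1n\sum_{t=0}^{\infty}I(t)\,,\label{eq:info}
\end{equation}
where $H_2$ is the binary entropy, and $\SNR=0$ if there is no signal. Since $1-H_2(r)\le(1-2r)^{2}$,
\begin{equation}
I(t)\le\min\{1,\SNR(t)\}\le\SNR(t)^{s}\qquad(0<s\le1)\,.\label{eq:Ibound}
\end{equation}
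The definition of $I(t)$ is motivated by a Gaussian approximation. We return to exact error rates below.

We assume that for some fixed $0<\eta\le1$,
\begin{equation}
\Var\,h_u\ge\eta\sum_a\sigma_a^{2}\,,\qquad\sigma_a^{2}=\E\,\Var(g_a\mid S_a)\,,\label{eq:N}
\end{equation}
where $\sigma_a$ refers to an unlearned cue. For ordinary synapses $\sigma_a^2=\Var(x_a)\,\E w_a^2$. This is what we mean by saying that fluctuations do not cancel. It holds with $\eta=1$ for uncorrelated inputs, as in Ref.~\cite{BvR}. It also holds for \emph{every} code if transmission is unreliable, that is, if each $g_a$ in $h$ is multiplied by an independent factor of mean one and variance $\eta$.

The cue noise enters our results through one number,
\begin{equation}
\kappa=\sup_{Q\ne P}\frac{D_X}{2D-D_Y}\,.\label{eq:kappa}
\end{equation}
Here $Q$ runs over distributions on the support of $P$, and $D=D(Q\|P)$, $D_X=D(Q_X\|P_X)$ and $D_Y=D(Q_Y\|P_Y)$ are Kullback--Leibler divergences in nats. As $D\ge D_X,D_Y$, we have $\kappa\le1$. Taking $Q=Q_XP_{Y|X}$ with $Q_Y\neq P_Y$ shows that $\kappa>1/2$. The ratio equals one only if $Q/P$ is both a function of $X^i$ alone and a function of $Y^i$ alone, and the same is true of its quadratic approximation near $P$. By compactness, $\kappa<1$ unless some non-constant function of a feature can be read from the cue with certainty.

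We write $(Kf)(Y)=\E[f(X)\mid Y]$ and $\|f\|_r=(\E|f|^{r})^{1/r}$. The following characterization of $\kappa$ is known \cite{AG,Carlen,Nair}; we include its short proof.

\begin{lemma}\label{lem:hyper}
For every $d$ and $f$, $\|Kf\|_2\le\|f\|_{2\kappa}$, and $2\kappa$ is the smallest index with this property.
\end{lemma}

\pf Let $r=2\kappa$ and $d=1$. We may take $f>0$. Put $g=Kf$ and $Q=Pfg/\|g\|_2^{2}$. The Gibbs variational principle gives
\[
\ln\|g\|_2^{2}=\E_Q\ln f+\E_Q\ln g-D\le\ln\|f\|_r+\ln\|g\|_2+\left(D_X/r+D_Y/2-D\right),
\]
and the bracket is at most zero. For $d>1$, apply this to one feature at a time, exchanging the norms by Minkowski's inequality, which is allowed since $r\le2$. Conversely, suppose the inequality holds for an index $r$. With $f=(Q_X/P_X)^{1/r}$ and $g=(Q_Y/P_Y)^{1/2}$ we get $0\ge\ln\E fg\ge D_X/r+D_Y/2-D$, so $r\ge2\kappa$.
\epf

For binary features the smallest index is $1+\rho^{2}$, by the Bonami--Beckner theorem \cite{Bonami,Beckner}. In that case
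\begin{equation}
\kappa=\frac{1+\rho^{2}}{2}\,.\label{eq:binary}
\end{equation}

We now express the signal of a single ordinary synapse in these terms, dropping the index $a$. Let $M=\E M(X)$ be its mean transition matrix and $\pi_i$ its stationary probabilities; states with $\pi_i=0$ are discarded. Norms of functions of the state are taken with respect to $\pi_i$, so that $M$ is a contraction in each of them. Subtracting a constant from $w$ does not change the signal, so we take $\E w=0$. Let $S$ and $S'$ be the states just before and just after $X$ is learned, and put
\begin{equation}
v_t=M^{t}w\,,\qquad\Delta_t=v_t(S')-v_{t+1}(S)\,.
\end{equation}
Because $S$ is independent of $X$, the mean weight $t$ steps later, given $X$, is $m_t(X)=\E[\Delta_t\mid X]$. Given $X$, the cue is independent of the synapse. The contribution to $\E h_\ell-\E h_u$ is therefore $\mathrm{Cov}(x,Km_t)$, and by Lemma~\ref{lem:hyper}
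\begin{equation}
|\mathrm{Cov}(x,Km_t)|\le\sqrt{\Var\,x}\;\|m_t\|_{2\kappa}\le\sqrt{\Var\,x}\;\|\Delta_t\|_{2\kappa}\,.\label{eq:signal}
\end{equation}
The last norm involves only the mean matrix, so the code has dropped out. Since $1<2\kappa\le2$, it suffices to control the first and second absolute moments of $\Delta_t$. The second moments telescope,
\begin{equation}
\sum_t\|\Delta_t\|_2^{2}=\sum_t\left(\|v_t\|_2^{2}-\|v_{t+1}\|_2^{2}\right)\le\|w\|_2^{2}\,.\label{eq:L2}
\end{equation}
The finite number of states matters for the first moments. Our tool is the following inequality, which is related to the area bound of Ref.~\cite{LahiriGanguli} and to the weight lemma for regular branching programs \cite{BRRY}.

\begin{lemma}\label{lem:step}
For every real function $f$ of the state, every state $i$ and every integer $s\ge1$,
\[
\pi_i\sum_jM_{ij}\,|f_j-(Mf)_i|\le\|f-M^{s}f\|_1\,.
\]
\end{lemma}

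\pf Let $c=(Mf)_i$. The function $M|f-c|-|Mf-c|$ is non-negative, and at state $i$ it equals $\sum_jM_{ij}|f_j-c|$. Averaging over states shows that the left-hand side of the claim is at most
\[
\|f-c\|_1-\|Mf-c\|_1\le\|f-c\|_1-\|M^{s}f-c\|_1\le\|f-M^{s}f\|_1\,.
\]
\epf

We first consider synapses with few states, such as binary synapses, and put no restriction on the learning rule. The trace of a stimulus can then oscillate with age, so a bound on the signed area under the memory curve is not enough. We need to bound the absolute area.

\begin{lemma}\label{lem:area}
For every learning rule, $\sum_t\|\Delta_t\|_1\le660\,W^{6}\|w\|_1$.
\end{lemma}

\pf Let $\|w\|_1=1$. For $z=|z|e^{\ii\theta}$ with $|z|<1$, put $u=\sum_tz^{t}v_t$, so that $u=w+zMu$. Write $\pi_ju_j=R_je^{\ii\theta_j}$ with $R_j\ge0$, and $R=\sum_jR_j=\|u\|_1$. Then $(1-|z|)R\le1$.

We show that $R$ can be large only if $z$ is near a root of unity of low order, in the spirit of the classical constraints on eigenvalues of Markov matrices \cite{DD}. Let
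\[
F(\phi)=\|\mathrm{Im}(e^{\ii\phi}u)\|_1=\sum_jR_j|\sin(\phi+\theta_j)|\,.
\]
From $u=w+zMu$ we get $F(\phi-\theta)-F(\phi)\le1$. This difference has mean zero over $\phi$, so its mean absolute value is at most $2$. Its Fourier coefficient of order $2k$ therefore obeys
\begin{equation}
|e^{2\ii k\theta}-1|\,\frac{2|c_k|}{\pi(4k^{2}-1)}\le2\,,\qquad c_k=\sum_jR_je^{2\ii k\theta_j}\,.\label{eq:fourier}
\end{equation}
Let $j_*$ maximize $R_j$. The Fej\'er kernel of order $2W$ is non-negative and equals $2W$ at the origin, so
\[
\sum_{|k|<2W}\Big(1-\frac{|k|}{2W}\Big)c_k\,e^{-2\ii k\theta_{j_*}}\ge2WR_{j_*}\ge2R\,.
\]
The term $k=0$ is $R$, and the other weights sum to $2W-1$. Hence $|c_k|\ge R/2W$ for some $1\le k<2W$. For $s=2k$, Eq.~(\ref{eq:fourier}) gives $|e^{\ii s\theta}-1|R\le32\pi W^{3}$, and so $|z^{s}-1|R\le s+32\pi W^{3}$. Since $u=\sum_{t<s}z^{t}v_t+z^{s}M^{s}u$,
\[
\|u-M^{s}u\|_1\le2s+32\pi W^{3}\le110\,W^{3}\,.
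\]

Applying Lemma~\ref{lem:step} to the real and imaginary parts of $u$, we find that
\[
H_{ij}(z)=\pi_iM_{ij}\,[u_j-(Mu)_i]=\sum_tz^{t}\,\pi_iM_{ij}\,[v_t(j)-v_{t+1}(i)]
\]
is bounded by $220W^{3}$ throughout the open unit disc. By Cramer's rule it is a rational function of degree at most $W$, and being bounded it has no pole in the closed disc. For such a function, the absolute values of the Taylor coefficients sum to at most $(2W+1)\sup_{|z|\le1}|H_{ij}(z)|$ \cite{BoydDoyle}. Summing over the $W^{2}$ pairs $(i,j)$ proves the claim.
\epf

This yields a forgetting law that no code can evade.

\begin{theorem}\label{thm:any}
Assume (\ref{eq:N}). For any $d$, any functions $g_a$, and any learning rules, which may differ between synapses,
\begin{equation}
\SNR(t)\le\left(\frac{T_0}{t+1}\right)^{1/\kappa},\qquad T_0=660\,W^{7}\left(\frac{2n}{\eta}\right)^{\kappa}.\label{eq:forget}
\end{equation}
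If $\kappa<1$, then $\IS\le T_0/[(1-\kappa)n]$. In all cases $\IS\le2W/\eta$.
\end{theorem}

\pf For one synapse, let $e_j(S)=(\mathbf 1[S=j]-\pi_j)/\sqrt{\pi_j}$, so that $\|e_j\|_1\le\|e_j\|_2\le1$. The signal of $g$ is the sum over $j$ of the signals of ordinary synapses with weight $e_j$ and input $\sqrt{\pi_j}\,g(j,Y)$. Collect the corresponding $\Delta_t$ and $m_t$ into vectors $\boldsymbol\Delta_t$ and $\boldsymbol m_t$, with Euclidean length $|\cdot|$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:hyper}, the absolute signal is at most
\[
\sigma\,\big\||K\boldsymbol m_t|\big\|_2\le\sigma\,\big\|K|\boldsymbol m_t|\big\|_2\le\sigma\,\big\||\boldsymbol\Delta_t|\big\|_{2\kappa}\,.
\]
Summing over synapses and using (\ref{eq:N}),
\begin{equation}
\SNR(t)\le\frac2\eta\sum_a\big\||\boldsymbol\Delta_t^{a}|\big\|_{2\kappa}^{2}\,.\label{eq:sumsnr}
\end{equation}
Lemma~\ref{lem:area} gives $\sum_t\E|\boldsymbol\Delta_t|\le660W^{7}$, and Eq.~(\ref{eq:L2}) gives $\sum_t\E|\boldsymbol\Delta_t|^{2}\le W$. The second of these already implies $\IS\le2W/\eta$. By H\"older's inequality the two together give $\sum_t\E|\boldsymbol\Delta_t|^{2\kappa}\le660W^{7}$.

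The terms of this sum are non-increasing. Indeed, $|\boldsymbol\Delta_t|^{2}=\sum_j(yM^{t})_j^{2}/\pi_j$ for the row vector $y_j=\delta_{S'j}-M_{Sj}$, and by Cauchy--Schwarz $\sum_j(yM)_j^{2}/\pi_j\le\sum_jy_j^{2}/\pi_j$ for any $y$. Thus $\E|\boldsymbol\Delta_t|^{2\kappa}\le660W^{7}/(t+1)$, and Eq.~(\ref{eq:sumsnr}) gives Eq.~(\ref{eq:forget}). Finally, for $\kappa<1$,
\[
n\IS\le\int_0^\infty\min\{1,(T_0/t)^{1/\kappa}\}\,dt=\frac{T_0}{1-\kappa}\,.
\]
\epf

For fixed $W$ and binary features, the SNR is thus at most of order $nt^{-2/(1+\rho^{2})}$. As the cue improves, this moves from the $n/t^{2}$ form of the envelope in Ref.~\cite{LahiriGanguli} to the $n/t$ decay of the complex synapses in Ref.~\cite{BennaFusi} (both define the SNR as the square root of ours). Theorem~\ref{thm:any} also applies to dendritic subunits \cite{WuMel}. A subunit of $B$ binary synapses, with arbitrary internal interactions and an arbitrary nonlinear output, is one unit with $W=2^{B}$. If $\kappa<1$ and the subunits satisfy (\ref{eq:N}), storing $n^{1-o(1)}$ bits requires $B$ to grow at least in proportion to $\log n$.

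Next we ask how much is gained from additional states. We call ordinary synapses \emph{homogeneous} if they share the same mean matrix $M$, stationary distribution and weights $w$. Their tuning to the stimulus may still differ arbitrarily. We call them \emph{order-preserving} if $w$ is non-decreasing in the state, and every $M_a(X)$ maps non-decreasing functions to non-decreasing functions. In other words, a synapse that starts stronger is stochastically stronger after the same stimulus. This class contains the binary, band-diagonal and hard-bound rules of Ref.~\cite{BvR}.

\begin{theorem}\label{thm:mono}
Assume (\ref{eq:N}). For homogeneous, order-preserving synapses and any code,
\begin{equation}
\IS\le4\left(\frac2\eta\right)^{\kappa}\left(\frac{W^{2}}{n}\right)^{1-\kappa}.
\end{equation}
\end{theorem}

\pf Normalize $\Var\,w=1$. Let $S''$ be a conditionally independent copy of $S'$ given $S$, and put $\Gamma_t=v_t(S')-v_t(S'')$. Then $\Delta_t=\E[\Gamma_t\mid S,S']$, so $\|\Delta_t\|_r\le\|\Gamma_t\|_r$ for $r\geq1$. By Eq.~(\ref{eq:L2}), $\sum_t\|\Gamma_t\|_2^{2}\le2$.

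Every $v_t$ is non-decreasing, so each $\Gamma_t$ is zero or has the sign of $S'-S''$. With $f=\sum_{t<N}v_t$, Lemma~\ref{lem:step} gives, for all $N$,
\begin{equation}
\sum_{t<N}\|\Gamma_t\|_1=\E|f(S')-f(S'')|\le2\,\E|f(S')-(Mf)(S)|\le2W\|w-v_N\|_1\le4W\,.\label{eq:L1}
\end{equation}
By H\"older's inequality,
\begin{equation}
\sum_t\|\Gamma_t\|_{2\kappa}^{2\kappa}\le(4W)^{2-2\kappa}\,2^{2\kappa-1}\le4W^{2-2\kappa}\,.\label{eq:Lr}
\end{equation}
Equations (\ref{eq:N}) and (\ref{eq:signal}) give $\SNR(t)\le(2n/\eta)\|\Gamma_t\|_{2\kappa}^{2}$. Now use Eq.~(\ref{eq:Ibound}) with $s=\kappa$.
\epf

We now show that the exponent is attained. The number of features may be much smaller than the number of synapses, as it is in an expansion layer.

\begin{theorem}\label{thm:code}
Fix $\delta,\epsilon\in(0,1)$, and let $d\ge n^{\delta}$ and $2\le W\le\sqrt n$. There is a code with uncorrelated inputs, each depending on $O(\log n)$ features, and there are homogeneous, order-preserving synapses with at most $W$ states, for which the following holds. As $n\to\infty$, uniformly for
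\begin{equation}
t\le n^{1-\epsilon}\,(W^{2}/n)^{1-\kappa},\label{eq:life}
\end{equation}
$\SNR(t)\to\infty$, and a single threshold on $h$ separates learned from unlearned cues with vanishing error probability. In particular $\IS\ge(1-o(1))\,n^{-\epsilon}(W^{2}/n)^{1-\kappa}$.
\end{theorem}

\pf Implied constants depend only on $P$, $\delta$ and $\epsilon$. Put $N=n^{1-\epsilon/3}$. If $W>\sqrt N$, use only $\lfloor\sqrt N\rfloor$ states, and from now on let $W$ denote the number used. Then $W^{2}/N$ is at most one, and at least a quarter of the original $W^{2}/n$.

\emph{Filters.} Choose $Q$ with rational entries whose ratio $\kappa'$ in Eq.~(\ref{eq:kappa}) exceeds $\kappa-\epsilon/3$. Let $k\ge0$ be the largest multiple of their common denominator with $e^{kD_X}\le(N/W^{2})^{\kappa'}$, so that $k=O(\log n)$. Let $\mathcal A$ be the set of strings of $k$ stimulus features with empirical distribution $Q_X$, and $\mathcal B$ the set of strings of $k$ cue features with empirical distribution $Q_Y$. Write $p$ and $c$ for their probabilities, and $J$ for the probability that a stimulus lies in $\mathcal A$ and its cue in $\mathcal B$. (For $k=0$ all three are one.)

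On an alphabet of size $m$, the probability that $k$ samples from $P$ have empirical distribution $Q$ lies between $(k+1)^{-m}e^{-kD(Q\|P)}$ and $e^{-kD(Q\|P)}$ \cite{CoverThomas}. Applying this to $Q$ and its marginals,
\begin{equation}
p\lesssim\left(\frac{W^{2}}{N}\right)^{\kappa'},\qquad
\frac{nJ^{2}}{cW^{2}}\ge\frac{n\,e^{-kD_X/\kappa'}}{W^{2}(k+1)^{2m}}\ge\frac{n^{\epsilon/3}}{(k+1)^{2m}}\to\infty\,.\label{eq:types}
\end{equation}
Hence $T=W^{2}/p\gtrsim N(W^{2}/N)^{1-\kappa'}$, which exceeds the bound in Eq.~(\ref{eq:life}) for large $n$. It suffices to treat $t\le T$.

\emph{Wiring.} Give synapse $a$ an address $F_a$ of $k$ features and a tag $G_a$ of $\nu=\lceil3/\delta\rceil$ features. Draw these independently and uniformly, from two disjoint pools of $d'=\lfloor d/2\rfloor$ features. The tags are all distinct with probability tending to one. Let $1/L$ be the smallest positive entry of $P$, and write $a\sim b$ if $a\ne b$ share an address or tag feature. Two tags intersect with probability at most $\nu^{2}/d'$, and $\Pr(|F_a\cap F_b|\ge i)\le(k^{2}/d')^{i}$. It follows that $\mathbf 1[a\sim b]L^{|F_a\cap F_b|}$ has expectation $o(1)$. By Markov's inequality we can fix a wiring with distinct tags and
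\begin{equation}
\sum_{a\sim b}L^{|F_a\cap F_b|}=o(n^{2})\,.\label{eq:overlap}
\end{equation}

\emph{Inputs and learning rule.} Since $P$ is not a product, there are mean-zero functions $\varphi,\psi$, bounded by one, with $\gamma=\E\varphi(X^{i})\psi(Y^{i})>0$. Put
\[
x_a(Y)=\mathbf 1[Y^{F_a}\in\mathcal B]\prod_{i\in G_a}\psi(Y^{i})\,,\qquad z_a(X)=\prod_{i\in G_a}\varphi(X^{i})\,.
\]
As the tags are distinct, the $x_a$ have mean zero and are uncorrelated. If $X^{F_a}\notin\mathcal A$, synapse $a$ is unchanged. Otherwise it steps up with probability $(1+z_a)/4$ and down with probability $(1-z_a)/4$, and steps beyond the bounds are ignored. This rule is order-preserving. Its mean matrix is a symmetric walk with uniform stationary distribution. We take the increasing weights $w_i=-\cos[\pi(i-\frac12)/W]$, which form an eigenvector of $M$ with eigenvalue $\lambda=1-\frac p2[1-\cos(\pi/W)]\ge\frac12$. For $t\le T$ we have $\lambda^{t}\ge e^{-\pi^{2}/2}$.

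\emph{Signal.} Averaged over the uniform distribution, an attempted upward step changes the weight by $(w_W-w_1)/W=2\cos(\pi/2W)/W$, and a downward step by the opposite amount. Therefore $\E h_u=0$ and
\begin{equation}
\E h_\ell=nJ\gamma^{\nu}\lambda^{t}\,\frac{\cos(\pi/2W)}{W}\gtrsim\frac{nJ}{W}\,.\label{eq:mean}
\end{equation}

\emph{Noise.} By Eq.~(\ref{eq:types}), $\Var\,h_u\le nc=o(n^{2}J^{2}/W^{2})$. For a learned cue, introduce a copy $\tilde S_a$ of the synapses which skips $X$ and afterwards attempts the same steps as $S_a$. Its output $\tilde h$ is distributed as $h_u$, and
\[
h_\ell=\tilde h+\sum_aZ_a\,,\qquad Z_a=x_a(Y)\,[w(S_a)-w(\tilde S_a)]\,.
\]
The two copies never differ by more than one state. Hence $|Z_a|\le\pi U_a/W$, where $U_a$ indicates that $X^{F_a}\in\mathcal A$ and $Y^{F_a}\in\mathcal B$. Also $\E Z_a\ge0$.

Two synapses with no common feature are independent ergodic chains, so their $Z_a$ are independent. For other pairs, conditioning on the shared address features raises the probability of $U_b=1$ by at most a factor $L^{|F_a\cap F_b|}$, so $\E U_aU_b\le J^{2}L^{|F_a\cap F_b|}$. Using Eq.~(\ref{eq:overlap}) and $nJ\ge nJ^{2}/c\to\infty$,
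\[
\Var\sum_aZ_a\le\frac{\pi^{2}}{W^{2}}\left[nJ+o(n^{2}J^{2})\right]=o(n^{2}J^{2}/W^{2})\,.
\]
Both output variances are thus negligible compared with the square of Eq.~(\ref{eq:mean}). Placing the threshold at half the smallest mean over $t\le T$, Chebyshev's inequality completes the proof.
\epf

Unreliable transmission adds at most $\eta nc$ to either variance, so it does not affect this construction. Theorems \ref{thm:any}--\ref{thm:code} therefore give the capacity. For $d\ge n^{\delta}$, and optimizing over all codes subject to (\ref{eq:N}),
\begin{equation}
\sup\IS=\begin{cases}
n^{\kappa-1+o(1)} & \text{over all learning rules, for }2\le W\le n^{o(1)},\\[3pt]
(W^{2}/n)^{1-\kappa}\,n^{o(1)} & \text{over homogeneous, order-preserving rules, for }2\le W\le\sqrt n\,.
\end{cases}\label{eq:capacity}
\end{equation}
For very weak cues $\kappa$ approaches $1/2$, and we recover the $W/\sqrt n$ scaling of Eq.~(\ref{eq:BvR}) at fixed $p$. For exact cues $\kappa=1$ and the power-law loss disappears.

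It is instructive to work out the code for binary features. Take $Q/P-1$ to be a small linear function of $X^{i}$ and $Y^{i}$, which shifts their means to $\mu_X$ and $\mu_Y$. To leading order,
\begin{equation}
D_X=\frac{\mu_X^{2}}2\,,\qquad D_Y=\frac{\mu_Y^{2}}2\,,\qquad D=\frac{\mu_X^{2}-2\rho\mu_X\mu_Y+\mu_Y^{2}}{2(1-\rho^{2})}\,.\label{eq:quad}
\end{equation}
The value (\ref{eq:binary}) is approached at $\mu_Y=2\rho\mu_X/(1+\rho^{2})$. Up to arbitrarily small powers of $n$, the fraction $p$ of synapses modified by a stimulus and the fraction $c$ of inputs activated by a cue are then
\begin{equation}
p=(W^{2}/n)^{(1+\rho^{2})/2}\,,\qquad c=(W^{2}/n)^{2\rho^{2}/(1+\rho^{2})}\,.
\end{equation}
In this code plasticity is sparser than activity. A synapse transmits for a broad range of cues, but changes only for stimuli that match its tuning more closely.

One may wonder whether the upper bounds are an artifact of measuring performance through the SNR. For the synapses of Theorem~\ref{thm:mono} we can rule this out, provided the weights are read with some noise. Let the neuron fire if
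\[
\sum_ax_a(Y)\,[w(S_a)+\xi_a]>\Theta(Y)\,,
\]
where the $\xi_a$ are independent, centered Gaussians of variance $\eta\Var\,w$, and the threshold may depend on the cue. Let $\alpha$ be the exact firing probability for an unlearned cue, and $\beta_t$ that for a cue of age $t$.

\begin{theorem}\label{thm:exact}
For this readout, homogeneous, order-preserving synapses and any code,
\begin{equation}
\sum_t|\beta_t-\alpha|^{2\kappa}\le4\,W^{2-2\kappa}\left(\frac{n}{2\pi\eta}\right)^{\kappa}.
\end{equation}
\end{theorem}

\pf Let $\Var\,w=1$. Start a second copy $\tilde S_a$ from the states just before $X$, and let it learn an independent stimulus in place of $X$, with independent randomness. This copy fires with probability $\alpha$. At all later steps give both copies the same stimulus, and choose their new states as the same random quantile of the relevant rows of the transition matrix. This preserves the order of $S_a$ and $\tilde S_a$. Hence, at the time of the test,
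\[
\E\big[\,|w(S_a)-w(\tilde S_a)|\;\big|\;X,Y\big]=\E\big[\,|\Gamma_t^{a}|\;\big|\;X\big]=:f_a(X)\,.
\]
Let $\hat x_a=|x_a|/(\sum_bx_b^{2})^{1/2}$, or zero if all inputs vanish. Given the cue, the derivative of the firing probability with respect to weight $a$ is at most $\hat x_a/\sqrt{2\pi\eta}$ in absolute value. Since $\sum_a\|\hat x_a\|_2^{2}\le1$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:hyper} give
\[
|\beta_t-\alpha|\le\frac1{\sqrt{2\pi\eta}}\sum_a\E[\hat x_a\,Kf_a]\le\sqrt{\frac{n}{2\pi\eta}}\;\|\Gamma_t\|_{2\kappa}\,.
\]
The claim follows from Eq.~(\ref{eq:Lr}).
\epf

The number of ages at which the neuron beats chance by a fixed margin is therefore $O(n^{\kappa}W^{2-2\kappa})$. Theorem~\ref{thm:code} matches this exponent, because the Gaussian noise again adds at most $\eta nc$ to the variances. Moreover, the exact mutual information between firing and familiarity at age $t$ is at most $(\beta_t-\alpha)^{2}/[2\alpha(1-\alpha)\ln2]$ bits. Its sum over ages thus obeys the same bound whenever $\alpha$ is bounded away from zero and one.

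Finally we consider the simpler architecture of Ref.~\cite{BvR}, in which one binary input drives both plasticity and the response. We take binary features. Each input is high on an arbitrary set $A_a\subset\{-1,1\}^d$ of probability $p\le1/2$, so that $x_a=\mathbf 1_{A_a}-p$. The synapses are homogeneous, and use a matrix $M^{+}$ if $X\in A_a$ and $M^{-}$ otherwise.

\begin{theorem}\label{thm:tied}
In this architecture, assume (\ref{eq:N}) and let the synapses be order-preserving. Then, for every $p$ and all sets $A_a$,
\begin{equation}
\IS\le\frac9\eta\left(\frac{W^{2}}{n}\right)^{1-\kappa_1},\qquad\kappa_1=\max\left\{\frac12,\;\frac{1+\rho}{3-\rho}\right\}.
\end{equation}
For $d\ge n\ln^{2}n$ and $2\le W\le\sqrt n$, the bound is attained up to a factor $n^{o(1)}$. Without order preservation the upper bound holds with $165W^{6}$ in place of $W$.
\end{theorem}

\pf Let $\Var\,w=1$. The trace has mean zero and depends only on whether $X\in A_a$, so $m_t=\mu_tx_a/\sqrt{pq}$, with $\mu_t$ independent of $a$. Equations (\ref{eq:L2}) and (\ref{eq:L1}) give
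\[
\sum_t\mu_t^{2}\le1\,,\qquad\sum_t|\mu_t|\le\frac{4W}{2\sqrt{pq}}\le\frac{3W}{\sqrt p}\,.
\]
Noise with correlation $\rho$ is two rounds of noise with correlation $\sqrt\rho$. The Bonami--Beckner theorem for $\sqrt\rho$ thus gives $0\le\E x_a(X)x_a(Y)\le p^{2/(1+\rho)}$. With $\chi=(1-\rho)/(1+\rho)$, it follows that $\SNR(t)\le(8n/\eta)p^{2\chi}\mu_t^{2}$. For $\frac12\le s\le1$, Eq.~(\ref{eq:Ibound}) and H\"older's inequality give
\[
n\IS\le(8n/\eta)^{s}\,(9W^{2})^{1-s}\,p^{(1+2\chi)s-1}\,.
\]
At $s=\kappa_1$ the power of $p$ is non-negative, which proves the bound. For general rules, use Lemma~\ref{lem:area} instead of Eq.~(\ref{eq:L1}).

To attain the bound, give the inputs disjoint sets of features, so that the synapses are independent. Take $N$, the number of states used, and the weights as in Theorem~\ref{thm:code}. Let a high input cause a step up with probability $fq/2$, and a low input a step down with probability $fp/2$. Both output variances are at most $npq$. Writing $J=\Pr(X\in A_a,\,Y\in A_a)$, the calculation leading to Eq.~(\ref{eq:mean}) gives
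\[
\SNR(t)\gtrsim\frac{nf^{2}(J-p^{2})^{2}}{pW^{2}}\qquad\text{for }t\le\frac{W^{2}}{fp}\,.
\]
For $\rho\le1/3$, let each input copy one feature and put $f=W/\sqrt N$. The SNR then diverges for all $t\le2W\sqrt N$.

For $\rho>1/3$, put $f=1$ and use the filters of Theorem~\ref{thm:code} with a rational $Q$ that has equal marginals, so that $\mathcal A=\mathcal B$. Setting $\mu_X=\mu_Y$ in Eq.~(\ref{eq:quad}) shows that its ratio $\kappa'$ can be made arbitrarily close to $(1+\rho)/(3-\rho)$, with $D<2D_X$. After increasing $k$ by a constant we have $p\le1/2$ and $J\ge2p^{2}$. Equation (\ref{eq:types}) still holds up to constants, so the SNR diverges up to an age of order $N(W^{2}/N)^{1-\kappa'}$. In both cases, letting $\epsilon\to0$ gives the claim.
\epf

In this architecture, once a third or more of the features are flipped, no sparse code scales better than the raw features do. Since $(1+\rho^{2})(3-\rho)-2(1+\rho)=(1-\rho)^{3}$, we have $\kappa_1<\kappa$ at every noise level. Separate tuning of plasticity and transmission is thus needed to reach the optimum, although the gain is slight for good cues. At $\rho=0.8$ the two exponents are $0.818$ and $0.820$, while at $\rho=1/3$ they are $1/2$ and $5/9$.

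In summary, when the code is optimized along with the learning rule, the capacity of independently updated discrete synapses is given by Eq.~(\ref{eq:capacity}), provided their fluctuations do not cancel. Recoding always improves on the square-root law, since $\kappa>1/2$. But if the cue leaves every property of a feature uncertain, then $\kappa<1$, and no fixed code restores a finite capacity per synapse with $n^{o(1)}$ states. We have not determined the exact power of $W$ for general rules, and for such rules our bound concerns the information (\ref{eq:info}) rather than exact error rates. The bounds also do not cover codes that themselves learn, or plasticity that depends on the summed output of the neuron. They suggest that a circuit which uses its synapses efficiently with noisy cues must rely on mechanisms of this kind, or on units with many internal states.

\end{document}
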